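# Near-Optimal Privacy Mechanisms at Every Leakage Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise maximal leakage limits the factor by which any output of a privacy mechanism may raise the probability of any value of a secret. The basic design problem is to retain as much information as possible under this limit. It has been solved for binary secrets, for uniform priors, and for very small leakage. Otherwise, the known exact methods can take exponential time. We resolve the general case by viewing each output as a *subgroup* of fixed support, made of whole atoms and at most one fractional atom. For every prior and threshold, we give a closed-form upper bound on the optimum and a mechanism, built in linear time, that comes within $0.279$ nats of it. The same mechanism attains half of the corresponding bound for every $f$-information at once. Both of our constants are sharp. We also show that the optimal mutual information is NP-hard to compute at every fixed rational threshold, and we give a fully polynomial-time approximation scheme. These results also hold for local information privacy, and the approximation scheme has a counterpart for local differential privacy.

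## 1 Introduction

A privacy mechanism replaces a secret by a randomized report that is useful but does not reveal too much. Pointwise maximal leakage (PML) [2] makes this precise by limiting how far a report can raise an observer's belief. For example, a hospital releasing diagnosis codes may require that no report makes any diagnosis more than ten times as likely as it was beforehand.

Formally, let $X\sim\mu$ take values in $[N]=\{1,\dots,N\}$, and let a mechanism $K(z\mid x)$ produce a report $Z$. The mechanism satisfies $\varepsilon$-PML if $P(X=x\mid Z=z)\le e^\varepsilon\mu_x$ for all $x,z$. Its utility is usually the mutual information $I(X;Z)$, measured here in nats.

**The privacy–utility trade-off.** Every report must leave plausible a set of values with prior mass at least $e^{-\varepsilon}$. An informative report should exclude as much as it can. When the masses $\mu_x$ are unequal, they rarely add up to exactly $e^{-\varepsilon}$, and the mismatch costs information.

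**Existing work covers special priors and special thresholds.** Grosse, Saeidian and Oechtering [3] formulated the design problem. They solved it in closed form when $N=2$, when $\mu$ is uniform, and when $1-e^{-\varepsilon}<\min_x\mu_x$. For all other inputs they give a linear program over the extreme posteriors, of which there can be exponentially many.

**Research gap.** The general question has remained open: *for an arbitrary prior and threshold, how much information can be released, and can a best mechanism be found efficiently?* To our knowledge, neither a uniformly accurate formula, nor an approximation scheme, nor a hardness result was known.

**Our approach.** Yang et al. [1] study a data-mining problem: find the subpopulation of prescribed support whose target distribution deviates most from the marginal. By exchanging mass between atoms and using convexity, they show that at most one atom needs to be split. We apply this idea to mechanism design. A private mechanism is a *random* subgroup of fixed support that covers all atoms equally often. Its shortfall from a simple upper bound is caused entirely by split atoms. Design therefore becomes a question of packing atoms so that the splits are cheap.

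**Contributions.**

- We determine the optimal mutual information, for every prior and threshold, up to a sharp additive constant. One explicit mechanism achieves this, and it is simultaneously within a factor $2$ of optimal for all separable convex utilities (Theorem 3.5). No single mechanism can guarantee a better factor (Proposition 3.6).
- We settle the complexity of maximizing mutual information. The problem is NP-hard (Theorem C.1), has an exact linear program of pseudo-polynomial size (Theorem 4.1), and has a fully polynomial-time approximation scheme (Theorem 4.2).
- We give an approximation scheme for the corresponding problem of Kairouz, Oh and Viswanath [4] under local differential privacy (Theorem 4.3).

## 2 Related work

PML was introduced in [2], and [3] is the closest earlier work on mechanism design. Local information privacy (LIP) [5] and its asymmetric version [6] also bound the posterior from below. Known approaches there include merging symbols [6] and enumerating the vertices of a polytope [7]. Recent papers treat worst-case utility under PML [8] and approximations for small leakage [9]. We treat average information at every leakage level.

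For local differential privacy (LDP), [4] reduces optimal design to a linear program with $2^N$ variables and solves it for very small and very large $\varepsilon$. Binary hypothesis testing now has a polynomial-time solution [10]. For many hypotheses, [11] gives algorithms and hardness results, including NP-hardness for mutual information. The privacy funnel is also NP-hard [12]. These results concern constraints other than PML and LIP.

Several of our tools are borrowed. The exchange argument in Lemma 3.3 is that of [1], and the use of Subset-Sum follows [1] as well, although our reduction is different. Reductions to extreme points appear in [3, 4, 7], and the description of a channel by its posteriors is standard [13]. Our designs are fractional versions of balanced sampling designs [14]. Our upper bound applies the Edmundson–Madansky chord inequality [15] to each atom, and our pairing step resembles the alias method [16]. The algorithms use flow formulations of dynamic programs [17] and knapsack rounding [18].

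## 3 Theory

Throughout, $N\ge2$ and every $\mu_x$ is positive. We call the elements of $[N]$ *atoms*. Mechanisms have finitely many outputs, each of positive probability. The proofs for this section are in Appendix A.

**Definition 3.1 (Privacy and Utility).** The *lift* of atom $x$ at output $z$ is $\ell_z(x)=K(z\mid x)/P(Z=z)$. Given $0\le\lambda<1<\Lambda<\infty$, a mechanism is *private* if all its lifts lie in $[\lambda,\Lambda]$. A *separable utility* is
$$I_f(K)=\sum_x\mu_x\,\mathbb E\,f_x\big(\ell_Z(x)\big),$$
where $Z$ has its marginal law and each $f_x$ is continuous and convex on $[\lambda,\Lambda]$, with $f_x(1)=0$. Its supremum over private mechanisms is $I_f^*$.

The choice $(\lambda,\Lambda)=(0,e^\varepsilon)$ is $\varepsilon$-PML, and $(e^{-\varepsilon},e^\varepsilon)$ is $\varepsilon$-LIP. Taking all $f_x$ equal gives the $f$-informations. For $f_x(t)=\psi(t):=t\ln t$ we obtain mutual information, and we then drop the subscript $f$.

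**Mechanisms as random subgroups.** Set
$$\kappa=\min\{1-\lambda,\ \Lambda-1\}\in(0,1],\qquad \gamma=\frac{\kappa}{\Lambda-\lambda}\in\left(0,\tfrac12\right].$$
Let $\sigma=1$ if $1-\lambda\le\Lambda-1$, and $\sigma=-1$ otherwise. The affine map
$$L(r)=1+\sigma\kappa\,(r/\gamma-1)$$
sends $[0,1]$ onto $[\lambda,\Lambda]$, with $L(\gamma)=1$. For PML, $\kappa=\min\{1,e^\varepsilon-1\}$ and $\gamma=\min\{e^{-\varepsilon},1-e^{-\varepsilon}\}$.

**Definition 3.2 (Design).** A *subgroup* is a vector $r\in[0,1]^N$, and atom $x$ is *fractional* in $r$ if $0<r_x<1$. A *design* for a probability vector $p$ is a random subgroup $R$, taking finitely many values, such that its *support* $\langle p,R\rangle$ always equals $\gamma$ and $\mathbb ER_x=\gamma$ for all $x$.

**Lemma 3.3 (Structure of Optimal Mechanisms).** *The relation $\ell_Z(x)=L(R_x)$ turns private mechanisms into designs for $\mu$, and conversely. For any $p$ and any convex functions $c_x$ on $[0,1]$, the maximum of $\sum_x\mathbb E\,c_x(R_x)$ over designs for $p$ is attained by a design whose subgroups each have at most one fractional atom $j$, with $p_j>0$.*

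Unlike in subgroup discovery, one good subgroup is not enough, because the constraints $\mathbb ER_x=\gamma$ tie many subgroups together. We first ask what each atom could contribute if it were the only one that mattered.

**The trade-off for an arbitrary prior.** Since $\sum_y\mu_y\ell_z(y)=1$, the lift of atom $x$ lies between
$$l_x=\max\Big\{\lambda,\ \frac{1-\Lambda(1-\mu_x)}{\mu_x}\Big\}<1\qquad\text{and}\qquad h_x=\min\Big\{\Lambda,\ \frac{1-\lambda(1-\mu_x)}{\mu_x}\Big\}>1 .$$

**Definition 3.4 (Envelope).** The *envelope* of a separable utility is
$$U_f=\sum_x\mu_x\,\frac{(h_x-1)f_x(l_x)+(1-l_x)f_x(h_x)}{h_x-l_x}.$$

For mutual information under PML with $\max_x\mu_x\le1-e^{-\varepsilon}$, this is a truncated entropy:
$$U=\sum_x\mu_x\min\{\varepsilon,\ \ln(1/\mu_x)\}.$$
Let $w=0.27846\ldots$ be the solution of $\ln(1/w)=1+w$.

**Theorem 3.5 (Main Result: The Trade-off at Every Threshold).** *For every $\mu,\lambda,\Lambda$, the ring mechanism $K^\circ$ of Algorithm 1 is private and has the following properties.*

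1. *For every separable utility, $\ \tfrac12U_f\le I_f(K^\circ)\le I_f^*\le U_f$.*
2. *For mutual information, $\ U-\kappa w\le I(K^\circ)\le I^*\le U$.*
3. *If $\max_x\mu_x\ge1-\gamma$ or $\min_x\mu_x\ge\gamma$, then $I_f(K^\circ)=I_f^*=U_f$ for every separable utility.*

The error in part 2 is at most $w$ nats, whatever the alphabet, prior and threshold. Part 1 remains informative when the optimum is close to zero. For separable utilities, part 3 contains the binary and high-privacy cases of [3] and adds all priors with a dominant atom.

**Proposition 3.6 (Sharpness of Both Constants).** *For PML and each $N\ge4$, the following hold.*

1. *There is an instance with $\kappa=1$ and $I^*=U-w$.*
2. *For each $c>\frac12$ there is an instance in which some $f$-information has $I_f^*<c\,U_f$. In the same instance, every private $K$ has $I_g(K)<c\,I_g^*$ for some separable utility $g$.*

Our last observation explains why some structure must be imposed on the utility.

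**Remark 3.7 (Limits of Black-Box Utilities).** The framework of [3] allows an arbitrary convex function of the posterior. Take $\varepsilon=\ln2$, a uniform prior, and $N$ even. For $|S|=N/2$, let $u_S(r)=(\sum_{x\in S}r_x-N/2+1/2)_+$. The design that is uniform on $\{\mathbf 1_S,\mathbf 1_{S^c}\}$ has positive utility. However, a subgroup of support $\frac12$ has $u_S(r)>0$ only if $S=\{x:r_x>\frac12\}$. A deterministic algorithm that evaluates the utility at feasible subgroups therefore needs $\binom N{N/2}$ queries just to certify that the optimum is zero.

## 4 Building a mechanism given any leakage threshold

Even deciding whether fractional atoms can be avoided is NP-complete (Appendix C). Theorem 3.5 needs much less than an optimal packing. It is enough to merge atoms until any two bins can fill a subgroup together.

**Step 1: Merging atoms into bins.** Give atom $x$ the *size* $\mu_x/\gamma$. We partition the atoms into bins $B_1,\dots,B_m$, of total sizes $b_1,\dots,b_m$, such that
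$$\text{every bin of size greater than $1$ is a single atom,}\qquad b_i+b_j>1\ \text{ for } i\ne j.\tag{1}$$

**Step 2: Pairing neighbours on a ring.** Put $t_i=\min\{1,b_i\}$. A probability vector $\rho$ on the bins with $\rho_i\le t_i$ defines a subgroup of support $\gamma$, by $r_x=\rho_i/b_i$ for $x\in B_i$. We fill one bin as far as possible and take the remainder from a neighbour. Below, $e_i$ is the $i$th unit vector.

> **Algorithm 1: Ring mechanism**
>
> 1. Open a bin containing atom $1$.
> 2. For $x=2,\dots,N$, add $x$ to the open bin if the resulting size is at most $1$. Otherwise, of the open bin and $\{x\}$, close the larger and keep the other open.
> 3. Merge the last open bin into a closed bin if the two have total size at most $1$. If no closed bin fits, close it.
> 4. Index the bins modulo $m$. For each $i$ and each of $j=i-1$ and $j=i+1$, create an output with $\rho=t_ie_i+(1-t_i)e_j$ and probability $\gamma t_j/2$.
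> 5. For each $i$ with $b_i>1$, create an output with $\rho=e_i$ and probability $\gamma(b_i-1)$.
> 6. For an output $z$ with probability $q_z$ and subgroup $r^z$, let $K^\circ(z\mid x)=q_zL(r^z_x)$.

There are at most $3N$ outputs, and the description in lines 1–5 takes $O(N)$ arithmetic operations. The construction does not use the utility.

**Closing the remaining gap.** By Lemma 3.3, we need only subgroups whose fractional amount is determined by the total mass of their whole atoms. Such subgroups are paths in a knapsack network, and designs are flows in it.

**Theorem 4.1 (Exact Optimum for Empirical Priors).** *If $\mu_x=n_x/n$ for positive integers $n_x$, then $I_f^*$ is the value of an explicit linear program with $O(N^2(1+\gamma n))$ variables and constraints. An optimal solution yields an optimal mechanism.*

Thus a prior estimated from $n$ records gives a program whose size is polynomial in the data. For general priors we round the masses and then repair the design, so that privacy holds exactly for the original prior.

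**Theorem 4.2 (Approximation Scheme).** *Given rational $\mu,\lambda,\Lambda$ and $\delta\in(0,1)$, a deterministic algorithm finds a private mechanism with $I(K)\ge(1-\delta)I^*$, in time polynomial in $1/\delta$ and the binary length of the input.*

**A second use of the method: local differential privacy.** A mechanism is $\varepsilon$-LDP if $K(z\mid x)\le e^\varepsilon K(z\mid x')$ for all $x,x',z$. Here the support may vary between outputs, so whole atoms suffice. A similar network replaces the $2^N$ variables of [4].

**Theorem 4.3 (Approximation Scheme under LDP).** *Given rational $\mu$, $e^\varepsilon>1$ and $\delta\in(0,1)$, a deterministic algorithm finds an $\varepsilon$-LDP mechanism whose $I(X;Z)$ is at least $1-\delta$ times the optimum, in time polynomial in $1/\delta$ and the binary length of the input.*

These three theorems are proved in Appendix B.

## 5 Worked examples

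We illustrate the results with two hand calculations for PML. No proof depends on them.

### 5.1 The ring mechanism outside the solved regimes

Let $\mu=(0.5,0.3,0.2)$ and $e^\varepsilon=2.5$. Each atom forms its own bin, and the posterior equals $\rho$. There are five extreme posteriors.

| Posterior | Probability under $K^\circ$ | Probability at the optimum |
|---|---|---|
| $(1,0,0)$ | 0.35 | 0.50 |
| $(\frac14,\frac34,0)$ | 0.20 | 0 |
| $(\frac12,0,\frac12)$ | 0.20 | 0 |
| $(0,\frac34,\frac14)$ | 0.10 | 0.20 |
| $(0,\frac12,\frac12)$ | 0.15 | 0.30 |

The last column is optimal because the linear function that matches the entropy at its three posteriors lies below the entropy at the other two. We obtain $I(K^\circ)\approx0.618$, $I^*\approx0.709$ and $U\approx0.805$.

### 5.2 The exact optimum depends on subset sums

At $\varepsilon=\ln2$, the priors $(0.4,0.3,0.2,0.1)$ and $(0.4,0.3,0.15,0.15)$ both have $U=\ln2$. The first attains this value by reporting whether $X\in\{1,4\}$. The second has no set of mass $\frac12$, so every output splits an atom and $I^*<\ln2$. Appendix C turns this effect into a hardness proof.

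## 6 Conclusion

A mechanism with bounded lifts is a random subgroup of fixed support, and its subgroups need at most one fractional atom each. Bounding the cost of fractional atoms gives the privacy–utility trade-off for every prior, up to sharp constants. Searching over such subgroups gives an approximation scheme, and deciding whether fractional atoms can be avoided is NP-complete.

**Limitations and future work.** We assume a known prior on a finite alphabet. We do not treat non-separable utilities, such as the information about a second hidden variable. The factor $\frac12$ is sharp over all $f$-informations, but we have not determined the best factor for mutual information alone.

## Appendix A: Proofs of main theorems

Write $\phi(s)=-s\ln s$. The definition of $w$ gives $\phi(w)=w(1+w)$ and $\phi'(w)=w$. By concavity,
$$\phi(s)\le w(1+s)\quad\text{for } s\in[0,1],\text{ with equality at } s=w.\tag{2}$$

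### Proof of Lemma 3.3

Lifts satisfy $\sum_x\mu_x\ell_z(x)=1$ and $\mathbb E\,\ell_Z(x)=1$. Since $L$ is affine and $L(\gamma)=1$, the vector $R_x=L^{-1}(\ell_Z(x))$ is a design for $\mu$.

Conversely, suppose a design for $\mu$ takes the value $r^z$ with probability $q_z$, and set $K(z\mid x)=q_zL(r^z_x)$. Then $\sum_zK(z\mid x)=L(\mathbb ER_x)=1$ and $P(Z=z)=q_zL(\langle\mu,r^z\rangle)=q_z$. So $K$ is a mechanism with lifts $L(r^z_x)\in[\lambda,\Lambda]$.

Now consider a point $r$ of the polytope $\{r\in[0,1]^N:\langle p,r\rangle=\gamma\}$. If $j$ is fractional and $p_j=0$, we can move $r$ in both directions along $e_j$. If $j\ne k$ are fractional and $p_j,p_k>0$, we can exchange mass in both directions along $e_j/p_j-e_k/p_k$. Hence every vertex has the stated form.

Replace each value of a design by a random vertex with that value as its mean. The result is a design, and by Jensen's inequality the objective does not decrease. The designs on the finitely many vertices form a nonempty compact set, since the constant $\gamma\mathbf 1$ is a design. The maximum is therefore attained there. ∎

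### Proof of Theorem 3.5

**Upper bound.** The variable $\ell_Z(x)$ lies in $[l_x,h_x]$ and has mean $1$. Bounding $f_x$ by its chord gives $I_f(K)\le U_f$, with equality if every lift is an endpoint of its interval. Under $L^{-1}$, that interval is the range of $r_x$ over subgroups of support $\gamma$, namely
$$\Big[\max\{0,\ 1-(1-\gamma)/\mu_x\},\ \min\{1,\ \gamma/\mu_x\}\Big].\tag{3}$$

**The algorithm gives a design.** Atoms are merged only when the resulting size is at most $1$. Every bin closed in line 2 has size greater than $\frac12$. In line 3, the last bin is either absorbed or has total size greater than $1$ with each other bin. This proves (1). Since $\sum_ib_i=1/\gamma\ge2$ and $N\ge2$, we have $m\ge2$.

By (1), $t_i+t_j>1$ for $i\ne j$. So every $\rho$ in lines 4 and 5 satisfies $\rho_k\le t_k$ for all $k$. The probabilities sum to $\gamma\sum_it_i+\gamma\sum_i(b_i-t_i)=1$, and
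$$\mathbb E\rho_i=\sum_{j=i\pm1}\Big[\frac{\gamma t_j}2\,t_i+\frac{\gamma t_i}2\,(1-t_j)\Big]+\gamma(b_i-t_i)=\gamma b_i .$$
Thus $\mathbb ER_x=\gamma$, and $K^\circ$ is private by Lemma 3.3.

**Case 1 ($m=2$).** Suppose $b_1\ge b_2$. Then $b_1\ge1$, and $\rho$ takes only the values $(1,0)$ and $(1-t_2,t_2)$.

- For $x\in B_2$, the variable $R_x$ takes values in $\{0,1\}$ if $b_2\le1$, and in $\{0,\gamma/\mu_x\}$ otherwise.
- If $b_1=1$, then $b_2=1$, and $R_x\in\{0,1\}$ for $x\in B_1$.
- If $b_1>1$, then $B_1=\{x\}$, and $\mu_xR_x$ equals $\gamma$ or $\max\{0,\gamma-(1-\mu_x)\}$.

All these values are endpoints of (3), so $I_f(K^\circ)=U_f$.

This also gives part 3. If $\max_x\mu_x\ge1-\gamma$, the other atoms have total size at most $1$, and (1) forces $m=2$. If $\min_x\mu_x\ge\gamma$, all bins are single atoms with $t_i=1$. Then $R_x\in\{0,\gamma/\mu_x\}$ for any $m$, and these values are again endpoints.

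**Case 2 ($m\ge3$), part 1.** Let $x\in B_i$. Two other bins have total size greater than $1$, so $\mu_x<1-\gamma$. Together with (1), this shows that the interval (3) is $[0,t_i/b_i]$. Its endpoints correspond to $\rho_i=0$ and $\rho_i=t_i$. The law on these two points with mean $\gamma b_i$ gives probability $\pi_i=\gamma b_i/t_i$ to $t_i$.

The two neighbours of $i$ are distinct, so
$$1<t_{i-1}+t_{i+1}\le1/\gamma-b_i .$$
The left inequality gives
$$P(\rho_i=t_i)\ge\frac\gamma2(t_{i-1}+t_{i+1})+\gamma(b_i-t_i)\ge\gamma\Big(\frac12+b_i-t_i\Big)\ge\frac{\pi_i}2 .$$
The last step is an equality if $b_i\le1$, and reads $b_i-\frac12\ge b_i/2$ otherwise. The right inequality gives
$$P(\rho_i=0)\ge1-\frac\gamma2(t_{i-1}+t_{i+1})-\gamma t_i-\gamma(b_i-t_i)\ge\frac{1-\gamma b_i}2\ge\frac{1-\pi_i}2 .$$

Hence the law of $\ell_Z(x)$ is an equal mixture of the mean-one law on $\{l_x,h_x\}$ and some other law, which must also have mean one. By Jensen's inequality, $f_x$ has nonnegative expectation under the second law. Summing over $x$ gives $I_f(K^\circ)\ge U_f/2$.

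**Case 2 ($m\ge3$), part 2.** Let $g_x$ be the chord of $\psi$ over $[l_x,h_x]$ minus $\psi$, so that
$$U-I(K^\circ)=\sum_x\mu_x\,\mathbb E\,g_x(\ell_Z(x)).$$
Put $\Delta_x=h_x-l_x$. The function $s\mapsto g_x(l_x+s\Delta_x)-\Delta_x\phi(s)$ vanishes at $0$ and $1$. Its second derivative is $\Delta_x/s-\Delta_x^2/(l_x+s\Delta_x)\ge0$. Therefore $g_x(l_x+s\Delta_x)\le\Delta_x\phi(s)$ on $[0,1]$.

For $x\in B_i$ we have $\Delta_x=\kappa t_i/(\gamma b_i)$, so $\sum_{x\in B_i}\mu_x\Delta_x=\kappa t_i$. It follows that
$$U-I(K^\circ)\le\kappa\,\mathbb E\sum_it_i\,\phi(s_i),\qquad s_i=\begin{cases}\rho_i/t_i,&\sigma=1,\\ 1-\rho_i/t_i,&\sigma=-1.\end{cases}\tag{4}$$
Outputs from line 5 contribute nothing to (4). In an output from line 4, only bin $j$ contributes.

Fix an edge $\{i,j\}$ of the ring, and write $u=t_i$, $v=t_j$ and $c=u+v-1>0$. Then $u,v\in[c,1]$. The two outputs on this edge contribute $\frac\gamma2(H(u)+H(v))$ to the expectation in (4), where
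$$H(t)=t(t-c)\ln\frac t{t-c}\quad\text{if }\sigma=1,\qquad\qquad H(t)=ct\ln\frac tc\quad\text{if }\sigma=-1 .$$
We claim that
$$H(u)+H(v)\le w(u+v).\tag{5}$$

For $\sigma=1$, put $y=t/(t-c)>1$. Then $H''(t)=2\ln y-(y-1/y)\le0$, so $H$ is concave. With $s=(1-c)/(1+c)$, inequality (2) gives
$$H(u)+H(v)\le2H\Big(\frac{1+c}2\Big)=(u+v)\,\frac{\phi(s)}{1+s}\le w(u+v).$$

For $\sigma=-1$, the function $H$ is convex. Since $u,v\in[c,1]$ and $u+v=1+c$, inequality (2) gives
$$H(u)+H(v)\le H(c)+H(1)=\phi(c)\le w(u+v).$$

This proves (5). Each bin lies on two edges, so summing (5) yields $U-I(K^\circ)\le\kappa w\gamma\sum_it_i\le\kappa w$. ∎

### Proof of Proposition 3.6

Take $\mu$ uniform, $\lambda=0$ and $\Lambda=N/(1+s)$, where $0<s<1$. Then $\sigma=\kappa=1$, $\gamma=(1+s)/N$, $L(r)=\Lambda r$ and $[l_x,h_x]=[0,\Lambda]$. A subgroup of support $\gamma$ with at most one fractional atom has one coordinate $1$, one coordinate $s$, and all others $0$.

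By Lemma 3.3, and in agreement with the uniform case of [3],
$$I^*=\frac{\psi(\Lambda)+\psi(s\Lambda)}N=\ln\Lambda-\frac{\phi(s)}{1+s}.$$
Since $U=\ln\Lambda$, taking $s=w$ proves part 1.

For part 2, choose $s\in[\frac13,1)$ with $1/(1+s)<c$, and let $f(t)=(t-s\Lambda)_+$. Then $s\Lambda\ge1$, so $f(1)=0$. Lemma 3.3 gives $I_f^*=f(\Lambda)/N$, while $U_f=f(\Lambda)/\Lambda$. Thus $I_f^*=U_f/(1+s)<c\,U_f$.

Let $g^x$ be the separable utility that uses $f$ at atom $x$ and $0$ elsewhere. Its optimum is $U_f/N$. This is attained by taking $R_x$ Bernoulli with mean $\gamma$ and $R_y=(1+s-R_x)/(N-1)$ for $y\ne x$. Every private $K$ satisfies $\sum_xI_{g^x}(K)=I_f(K)<c\,U_f$. Hence $I_{g^x}(K)<c\,I^*_{g^x}$ for some $x$. ∎

## Appendix B: Additional algorithmic details

We use two standard facts. Rational linear programs can be solved exactly in polynomial time. A source–sink flow in an acyclic network can be decomposed, in polynomial time, into at most as many paths as there are arcs.

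### Proof of Theorem 4.1

We prove slightly more. Let $p_x=n_x/n$ be a probability vector with integers $n_x\ge0$, and let the $c_x$ be convex. We maximize $\sum_x\mathbb E\,c_x(R_x)$ over designs for $p$. The theorem is the case $p=\mu$ and $c_x=\mu_x\,f_x\circ L$.

Put $T=\gamma n$. Create a node $(j,i,s)$ for every $j$ with $n_j>0$, every $0\le i\le N$, and every integer $0\le s\le T$. Here $j$ is the atom that may be fractional. Add the following arcs whenever their endpoints exist:

- an unlabelled arc from the source to $(j,0,0)$;
- for $i\ne j$, an arc from $(j,i-1,s)$ to $(j,i,s)$ labelled $r_i=0$, and an arc from $(j,i-1,s)$ to $(j,i,s+n_i)$ labelled $r_i=1$;
- an unlabelled arc from $(j,j-1,s)$ to $(j,j,s)$;
- an arc from $(j,N,s)$ to the sink labelled $r_j=(T-s)/n_j$, provided this number is at most $1$.

Each source–sink path labels every atom once and describes a subgroup with $\langle p,r\rangle=\gamma$. Every subgroup of the form in Lemma 3.3 is described by some path.

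Give an arc labelled $r_x=a$ the reward $c_x(a)$. Maximize the total reward over unit flows, subject to one further constraint for each atom: the flow-weighted sum of its labels must equal $\gamma$.

By path decomposition, a feasible flow gives a design with the same objective. Conversely, the optimal design in Lemma 3.3 gives a feasible flow with the same objective. The network has $O(N^2(1+T))$ nodes and arcs. ∎

### Proof of Theorem 4.2

For $z\ge-1$, let $F(z)=(1+z)\ln(1+z)-z$. For any random subgroup, define
$$J(R)=\sum_x\mu_x\,\mathbb E\,F\big(L(R_x)-1\big).$$
If $R$ is a design for $\mu$, this is the mutual information of its mechanism.

**Step 1: Three inequalities.** For $\theta\in[0,1]$, Taylor's formula gives
$$F(\theta z)=z^2\int_0^\theta\frac{\theta-s}{1+sz}\,ds.$$
Taking $\theta=1$ shows that $0\le F(z)\le z^2$ and $F(\kappa)+F(-\kappa)\ge\kappa^2$.

Next let $\xi=\sqrt{1-\theta}$. For $s\le1-\xi$ we have $\theta-s\ge(1-\xi)(1-s)$. The function $(1-s)/(1+sz)$ is nonincreasing in $s$, so $[0,1-\xi]$ carries at least a fraction $1-\xi$ of its integral over $[0,1]$. Hence
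$$F(\theta z)\ge(1-\xi)^2F(z).\tag{6}$$

**Step 2: Moving a design between priors.** Let $0<\eta\le\frac19$, and let $p,p'$ be probability vectors with $\|p-p'\|_1\le\eta\gamma$. Given a design $R$ for $p$, define
$$V=\frac{1-\eta}{\eta\gamma}\,\langle p'-p,R\rangle,\qquad R'=(1-\eta)R+\eta\gamma(1-V)\mathbf 1 .$$
Then $|V|\le1$ and $\mathbb EV=0$. Since $\mathbb ER_x^2\le\gamma$, Minkowski's inequality gives $\mathbb EV^2\le\gamma$.

As $\gamma\le\frac12$, the vector $R'$ lies in $[0,1]^N$. Substitution gives $\mathbb ER'_x=\gamma$ and $\langle p',R'\rangle=\gamma$. So $R'$ is a design for $p'$.

Write $z=L(R_x)-1$, $z'=L(R'_x)-1$ and $\theta=(1-\eta)/(1+\eta)$. Then $z'=(1-\eta)z-\eta\sigma\kappa V$, that is,
$$\theta z=\frac{z'+\eta\,\sigma\kappa V}{1+\eta}.$$
Convexity of $F$, inequality (6) and $1-\theta\le2\eta$ now give
$$F(z')\ge(1+\eta)F(\theta z)-\eta F(\sigma\kappa V)\ge(1-3\sqrt\eta)F(z)-\eta\kappa^2V^2 .$$
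With $\beta=\eta\kappa^2\gamma$, averaging yields
$$J(R')\ge(1-3\sqrt\eta)\,J(R)-\beta.\tag{7}$$

**Step 3: A lower bound on the optimum.** If $\max_x\mu_x\ge1-\gamma$, we return $K^\circ$, which is optimal by Theorem 3.5. Otherwise there is a set $A$ with $\gamma/2\le\mu(A)\le\frac12$:

- if the largest atom has mass at least $\frac12$, take its complement;
- if its mass lies in $[\frac14,\frac12)$, take that atom;
- otherwise, add atoms until the mass first reaches $\frac14$.

Use two equally likely outputs, with lifts $1\pm\kappa$ on $A$ and $1\mp\kappa\mu(A)/\mu(A^c)$ on $A^c$. This mechanism is private, so Step 1 gives $I^*\ge\mu(A)\kappa^2/2\ge\kappa^2\gamma/4$. In particular, $\beta\le4\eta I^*$.

**Step 4: Rounding, solving and repairing.** Set
$$\eta=(\delta/18)^2,\qquad M=\lceil2N/(\eta\gamma)\rceil,\qquad n_x=\lfloor M\mu_x\rfloor,\qquad n=\sum_xn_x .$$
Then $n\ge M-N>0$, and $p_x=n_x/n$ satisfies $\|p-\mu\|_1\le2(1-n/M)\le\eta\gamma$. Also $\gamma n\le2N/\eta+1$, so the network for $p$ in the proof of Theorem 4.1 has $O(N^3/\eta)$ arcs.

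Use the rewards $c_x(a)=\mu_xF(L(a)-1)$, rounded to rationals with error at most $\beta/(2N)$. This needs polynomially many bits. Solving the program gives a rational design for $p$, with polynomially many values, whose $J$ is within $\beta$ of the best possible.

By (7), applied to an optimal design for $\mu$, that best value is at least $(1-3\sqrt\eta)I^*-\beta$. Apply Step 2 once more to turn the computed design into a design for $\mu$. Its mechanism is exactly private, and its mutual information is at least
$$(1-3\sqrt\eta)\big[(1-3\sqrt\eta)I^*-2\beta\big]-\beta\ \ge\ (1-6\sqrt\eta-12\eta)\,I^*\ \ge\ (1-\delta)I^*.\qquad∎$$

### Proof of Theorem 4.3

Put $\tau=e^\varepsilon$. We first recall the reduction of [4]. Each column of an $\varepsilon$-LDP mechanism is a multiple of a point of $[1,\tau]^N$, and hence a nonnegative combination of the corners of that cube. Splitting an output in this way cannot decrease mutual information, and merging proportional columns does not change it. So it suffices to consider $K(S\mid x)=\theta_S\,\tau^{\mathbf 1[x\in S]}$ for $S\subseteq[N]$, and the optimum is
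$$\max\Big\{\sum_S\theta_S\,G(\mu(S))\ :\ \theta\ge0,\ \ \sum_S\theta_S\,\tau^{\mathbf 1[x\in S]}=1\text{ for all }x\Big\},\tag{8}$$
where $G(s)=s\psi(\tau)-\psi(1+(\tau-1)s)$. We have $G(0)=G(1)=0$ and $G''\le-(\tau-1)^2/\tau$. Thus $G$ is concave and
$$G(s)\ge\frac{(\tau-1)^2}{2\tau}\,s(1-s).\tag{9}$$

Let $\eta=\delta/3$. Let the grid $\Gamma$ consist of $0$ and the numbers $(1+\eta/N)^k\min_x\mu_x\le1$, for integers $k\ge0$. Build a layered network with states $(u,v)\in\Gamma^2$, starting from $(0,0)$. At layer $x$, either *take* $x$ and add $\mu_x$ to $u$, or *skip* it and add $\mu_x$ to $v$. Then round down to $\Gamma$. Join all reachable final states to a sink. The network has polynomial size, and its source–sink paths correspond bijectively to the sets $S$.

Write $s=\mu(S)$. Since $(1+\eta/N)^{-N}\ge1-\eta$, the final state of $S$ satisfies
$$(1-\eta)s\le u\le s,\qquad(1-\eta)(1-s)\le v\le1-s .$$
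Put $\hat s=u/(u+v)$. Then $\hat s\ge(1-\eta)s$ and $1-\hat s\ge(1-\eta)(1-s)$, so $\hat s=(1-\eta)s+\eta s'$ for some $s'\in[0,1]$. As $G$ is concave and nonnegative, $G(\hat s)\ge(1-\eta)G(s)$. Since $u+v\ge1-\eta$, the same inequalities hold with $s$ and $\hat s$ exchanged.

Give each final state a rational reward in $[(1-\eta)G(\hat s),\,G(\hat s)]$. By (9), polynomially many bits suffice. The reward of $S$ then lies between $(1-\eta)^2G(s)$ and $G(s)/(1-\eta)$.

The constraint for $x$ in (8) says that the total flow, plus $\tau-1$ times the flow on arcs taking $x$, equals $1$. Maximize the reward under these linear constraints and decompose the flow into paths. The resulting $\theta$ is feasible for (8), and its value is at least $(1-\eta)^3\ge1-\delta$ times the optimum. ∎

## Appendix C: NP-hardness of finding the exact optimum

**Theorem C.1 (NP-hardness at Every Threshold).** *Fix rational $0\le\lambda<1<\Lambda$. Given a rational prior with $\max_x\mu_x\le\gamma$, it is NP-complete to decide whether $I^*=U$. For PML, this is the question whether $I^*=\varepsilon$. Moreover, unless $\mathrm P=\mathrm{NP}$, no algorithm computes $I^*$ to additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$.*

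*Proof.* For these priors the interval (3) is $[0,1]$. So $U$ depends only on $\lambda$ and $\Lambda$, and
$$U-I(K)=\sum_x\mu_x\,\mathbb E\,g(R_x),\qquad g(r)=(1-r)\psi(L(0))+r\psi(L(1))-\psi(L(r)).\tag{10}$$
The function $g$ is strictly concave and vanishes at $0$ and $1$. Since the optimum is attained, $I^*=U$ exactly when some design takes values in $\{0,1\}^N$. By Carathéodory's theorem, such a design needs at most $N+1$ sets, and their probabilities can be found by linear programming. The problem is therefore in NP.

**Step 1: The source problem.** Subset-Sum asks whether some of the positive integers $d_1,\dots,d_{n-2}$ sum to $T$, where $0<T<\Sigma:=\sum_{i\le n-2}d_i$. It is NP-complete. Appending copies of $T+1$ does not change the answer. We may therefore assume that $k=n-1$ is at least $2$ and that $N=k/\gamma$ is an integer.

Set $d_{n-1}=-T$ and $d_n=T-\Sigma$. A nonempty proper subset of $[n]$ with sum zero must contain exactly one of the two negative numbers. Such a subset exists if and only if the instance has a solution.

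**Step 2: The prior.** Put $d_x=0$ for $n<x\le N$, and call these atoms *fillers*. There are at least $k-1$ fillers, and at least $k$ if $\gamma<\frac12$. With $B=2\sum_x|d_x|$, define
$$\mu_x=\frac{1+d_x/B}N .$$
This is a probability vector with $1/(2N)\le\mu_x\le3/(2N)\le\gamma$. A set $S$ has mass $\gamma=k/N$ if and only if $|S|=k$ and $\sum_{x\in S}d_x=0$.

**Step 3: Instances with a solution.** Split $[n]$ into nonempty zero-sum sets $A_1$ and $A_2$. Choose $A_1$, $A_2$ or $\emptyset$ with probabilities $\gamma$, $\gamma$ and $1-2\gamma$. Complete the chosen set to size $k$ with uniformly random fillers.

The resulting set always has mass $\gamma$. Each atom of $[n]$ is included with probability $\gamma$. By symmetry, each filler is included with probability $(k-n\gamma)/(N-n)=\gamma$. This is a design without fractional atoms, so $I^*=U$.

**Step 4: Instances without a solution.** A set of mass $\gamma$ has $k<n$ elements, so its intersection with $[n]$ is a proper zero-sum subset and must be empty. Thus every set $S$ containing atom $1$ has $|\mu(S)-\gamma|\ge1/(NB)$.

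For a subgroup $r$ of support $\gamma$, let $S=\{x:r_x>\frac12\}$ and $D(r)=\sum_x\min\{r_x,1-r_x\}$. If $1\in S$, then $D(r)\ge|\mu(S)-\gamma|\ge1/(NB)$. If $1\notin S$, then $D(r)\ge r_1$. In both cases $D(r)\ge r_1/(NB)$, so every design has $\mathbb ED(R)\ge\gamma/(NB)$.

Concavity gives $g(a)\ge2g(\frac12)\min\{a,1-a\}$ on $[0,1]$. By (10),
$$U-I^*\ge\frac{g(1/2)\,\gamma}{N^2B}>0 .$$
This proves NP-hardness. The logarithm of the inverse of this gap is polynomial in the input length, which proves the last statement. ∎
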